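\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}

\title{Exact strong converse exponent near the quantum capacity\\
of the erasure channel with $0<p<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At rates above the quantum capacity, the fidelity of every code is now known to
decay exponentially, but the known formula for the best exponent involves
unboundedly many channel uses. We evaluate this exponent for the $d$-dimensional
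erasure channel with erasure probability $0<p<1/2$, on an interval of rates
directly above capacity. There is a number $q_*<p$, depending on $p$ and $d$,
such that at each rate $(1-2q)\log d$ with $q_*<q<p$ the optimal entanglement
generation fidelity for $n$ channel uses is $\Theta(n^{-1/2}2^{-nD(q\|p)})$. At
these rates no code outperforms the Haar-random codes studied by Wilde and
Winter by more than a constant factor. For fixed $d$ and $p\to0$, the interval
covers a fraction $1-d^{-2}-o(1)$ of the rates between the capacity and
$\log d$, and the formula cannot hold on an asymptotically larger fraction. For
$0<p<1/2$ we also show that the R\'enyi coherent information is additive at
orders slightly above one, and that the Gaussian approximation to the optimal
code size at fixed error is accurate to a bounded number of qubits. An appendix
gives the exact optimal fidelity at rates of at least $\log d$.
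\end{abstract}

\section{Introduction}

The quantum erasure channel \cite{GBP97} is among the few channels whose quantum
capacity has a closed form. It acts on a $d$-dimensional system, $d\geq2$, by
\begin{equation}
\cN_p(\rho)=(1-p)\rho+p\Tr\{\rho\}\ket e\bra e,
\end{equation}
where the flag $\ket e$ is orthogonal to all inputs. For $p\le1/2$ its capacity
is $(1-2p)\log d$ \cite{BDS97}. (Logarithms are binary unless marked otherwise.)
The factor two reflects that each erased system is lost by the receiver and also
gained by the environment.

It took much longer to understand rates above capacity. Morgan and Winter proved
a ``pretty strong'' converse for degradable channels \cite{MW14}. Wilde and
Winter \cite{WW14}, using the divergence method of Sharma and Warsi \cite{SW13},
proved an exponential strong converse for almost all codes for the erasure
channel. In terms of the function
\begin{equation}
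g(s)=(1-p)d^{s}+pd^{-s},
\end{equation}
their bound on the expected fidelity of a Haar-random code of dimension $M$ is a
constant multiple of $M^{-(\alpha-1)/\alpha}g(\alpha-1)^{n/\alpha}$, with
$\alpha$ slightly above one. They noted that additivity of a R\'enyi coherent
information would give a strong converse for all codes, and they left that
additivity open.

The strong converse for all codes was settled in 2026. Kondra \emph{et al.}\
proved exponential decay of the fidelity for degradable and antidegradable
channels \cite{KBKBW26}. Cheng and Tomamichel \cite{CT26} and Beigi and
Tomamichel \cite{BT26} did so for all finite-dimensional channels, and
\cite{CT26} expresses the optimal exponent through the \emph{regularized}
sandwiched R\'enyi coherent information. For the erasure channel with $p<1/2$,
Cheng found the second-order coding rate at errors below one half \cite{C26}.
Wilde found it at every fixed error, with a remainder $O(\log^2n)$ in the
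converse, and also treated private communication \cite{W26}. Error exponents
below capacity are studied in \cite{MF26}. To our knowledge, the value of the
strong converse exponent of the erasure channel has remained unknown. In
particular, these works allow an exceptional code to do exponentially better
than a random one at every rate above capacity.

This paper rules that out on an interval of rates. For $0<p<1/2$ we prove the
following.
\begin{enumerate}
\item (Bound for all codes) There is $s_*>0$, depending only on $p$ and $d$, such
that every code of every blocklength has fidelity at most $M^{-s}g(s)^n$ for
$0\le s\le s_*$. For $s=(\alpha-1)/\alpha$, Jensen's inequality gives
$g(s)\le g(\alpha-1)^{1/\alpha}$. In this range of $s$, the bound of \cite{WW14}
therefore holds code by code.
\item (Exact exponent) Put $q_*=pd^{-s_*}/g(s_*)<p$. At the rate $(1-2q)\log d$
with $q_*<q<p$, the optimal fidelity is $\Theta(n^{-1/2}2^{-nD(q\|p)})$, where
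$D$ is the binary relative entropy. For fixed $d$, we have $s_*\to1$ as $p\to0$.
\item (Bounded remainder) For entanglement generation, the remainder in the
second-order expansion of \cite{W26} is $O(1)$.
\item (Additivity) The traditional and the sandwiched R\'enyi coherent
informations are additive on tensor powers of $\cN_p$, for all orders in some
interval $(1,\alpha_0]$.
\end{enumerate}
We do not compute numerical values of $s_*$ or $\alpha_0$. Some restriction on
$s$ and on the rate is necessary, as Remark~\ref{rem:range} explains.

Our starting point is shared with \cite{KBKBW26,W26}. Decoders acting on
different sets of systems are incompatible, and this can be exploited through an
averaging operator on erasure patterns. In those works the operator is corrected
by a polynomial, at a cost that grows with $n$. An exact exponent calls for an
estimate with no such cost. We consider a one-parameter family of averaging
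operators. Convexity gives a lossless bound at the single parameter value that
corresponds to disjoint erasure patterns. Our main step extends this bound to a
short segment of values, using a Khintchine-type inequality that introduces
auxiliary qubits and a no-cloning inequality that removes them. The
two-constants theorem of complex analysis then carries the bound to the values
that we need.

Section~\ref{sec:codes} defines the codes and recalls what random codes achieve.
Section~\ref{sec:frame} proves a R\'enyi inequality for random erasure patterns,
and Section~\ref{sec:main} derives the four results from it. The conclusion
lists what remains open, and the appendix treats rates of at least $\log d$.

\section{Entanglement generation codes}\label{sec:codes}

All spaces are finite dimensional. For a vector $x$, not necessarily normalized,
$\rho_B(x)$ denotes the marginal of $\ket x\bra x$ on a subsystem $B$. Powers of
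positive operators are taken on their supports, and $\pi$ is a maximally mixed
state. The channel inputs $A_1,\dots,A_n$ are copies of $A=\C^d$, and
$A_T=\bigotimes_{j\in T}A_j$ for $T\subseteq[n]$. We write $\E_q$ for the average
over subsets $T$ with weights $w_q(T)=q^{|T|}(1-q)^{n-|T|}$.

An $(n,M)$ code consists of a unit vector $\phi\in R\otimes A^{\otimes n}$, where
$\dim R=M$, and a decoder. The receiver sees the set $T$ of erased positions, so
the decoder amounts to a family of channels $D_T$ from $A_{T^c}$ to an
$M$-dimensional system $\hat B$. Let $\Phi$ be a fixed maximally entangled vector
on $R\hat B$. The fidelity given $T$ is
\begin{equation}
F_T=\bra\Phi D_T\big(\rho_{RA_{T^c}}(\phi)\big)\ket\Phi .
\end{equation}
Let $\bar F_k$ be the mean of $F_T$ over sets of size $k$. Let $K$ be binomial
with parameters $(n,p)$, and put $b_k=\Pr\{K=k\}$. The fidelity of the code is
\begin{equation}
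F=\E_pF_T=\sum_{k=0}^nb_k\bar F_k .
\end{equation}
We denote its maximum over codes by $F^*(n,M)$, and the largest $M$ with
$F^*(n,M)\ge1-\varepsilon$ by $M^*(n,\varepsilon)$. By linearity, mixed inputs do
not increase $F^*$. Upper bounds on $F^*$ thus apply to entanglement
transmission too.

We will compare our converse with a standard decoupling estimate (see
\cite{C26,W26} for close variants). Let $|T|=k$ and $\rho=\rho_{RA_T}(\phi)$. By
Uhlmann's theorem, some decoder has
\[
F_T\ge\|\rho^{1/2}\pi^{1/2}\|_1^2=\frac{(\Tr\rho^{1/2})^2}{Md^k}
\ge\frac1{Md^k\Tr\rho^2}.
\]
For Haar-random $\phi$, the mean of $\Tr\rho^2$ is $(Md^k+d^{n-k})/(Md^n+1)$
\cite{L78}. Jensen's inequality then gives
\begin{equation}\label{eq:random}
F^*(n,M)\ge\E_\phi F\ge\sum_{k=0}^n\frac{b_k}{1+d^{2(k-k_M)}},
\qquad k_M=\frac{n-\log_dM}2 .
\end{equation}

\section{A R\'enyi framework for erasure patterns}\label{sec:frame}

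Consider a vector $x\in X\otimes B\otimes E$, where $X$ is a reference system.
For real $s$, define
\begin{equation}\label{eq:Z}
Z_s(B,E)_x=\bra x\rho_B(x)^{-s}\otimes\rho_E(x)^s\ket x
=\sum_{\ell_1,\ell_2>0}\|x_{\ell_1,\ell_2}\|^2\,(\ell_1/\ell_2)^s .
\end{equation}
Here $x_{\ell_1,\ell_2}$ is the projection of $x$ onto the $\ell_1$-eigenspace of
$\rho_E(x)$ and the $\ell_2$-eigenspace of $\rho_B(x)$. The Schmidt decomposition
shows that $Z_s=\Tr\{\rho_{XB}^{1+s}\rho_B^{-s}\}$. This quantity is homogeneous
of degree two in $x$ and multiplicative under tensor products. We also use
\begin{equation}
\nu_B(x)=\max_{\sigma_B}\big\|\rho_{XB}(x)^{1/2}\sigma_B^{1/2}\big\|_1,
\end{equation}
where $\sigma_B$ ranges over states. The expression being maximized is the trace
norm of $\sigma_B^{1/2}x$, viewed as a matrix across the cut $XB|E$. Hence
$\nu_B$ is a norm. The duality of min- and max-entropy \cite{KRS09} states that
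\begin{equation}\label{eq:dual}
\nu_B(x)^2=\min\{\Tr\omega_E:\ \rho_{XE}(x)\le I_X\otimes\omega_E\}.
\end{equation}

\begin{lemma}\label{lem:nu}
\begin{enumerate}
\item[(a)] If $x,y\in X\otimes B_1\otimes B_2\otimes E_1$, then
$|\langle y,x\rangle|\le\nu_{B_1}(x)\nu_{B_2}(y)$.
\item[(b)] If $x\in X\otimes B\otimes A\otimes E_1$, then
$\nu_B(x)\le d\,\nu_{BA}(x)$.
\item[(c)] If $x\in X\otimes B\otimes E$ and $s>0$, then
$\|x\|^{2+2s}\le Z_s(B,E)_x\,\nu_B(x)^{2s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:dual} to $y$ and trace out $E_1$. This gives
$\rho_{XB_1}(y)\le I\otimes\omega_{B_1}$ with $\Tr\omega=\nu_{B_2}(y)^2$. By
Uhlmann's theorem and operator monotonicity of the square root,
\[
|\langle y,x\rangle|\le\|\rho_{XB_1}(x)^{1/2}\rho_{XB_1}(y)^{1/2}\|_1
\le\|\rho_{XB_1}(x)^{1/2}\omega^{1/2}\|_1\le\nu_{B_1}(x)\nu_{B_2}(y).
\]
(b) Expand $\sigma_B^{1/2}x$ in a basis of $A$, with matrices $Y_1,\dots,Y_d$ as
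coefficients. Across $XB|AE_1$ it is their block row, and across $XBA|E_1$ it is
their block column. We have
$\|\mathrm{row}(Y_i)\|_1\le\sum_i\|Y_i\|_1\le\sqrt d\,\|\mathrm{col}(Y_i)\|_1$.
The second inequality holds by duality, since a row of $d$ contractions has norm
at most $\sqrt d$. Now use $\sigma^{1/2}\otimes I=\sqrt d\,(\sigma\otimes\pi)^{1/2}$.

(c) Let $\|x\|=1$. The choice $\sigma=\rho_B(x)$ gives $\nu_B(x)\ge Z_{-1/2}$.
If $m$ is the mean of $\log(\ell_1/\ell_2)$ under the weights in \eqref{eq:Z},
Jensen's inequality gives $Z_s\ge2^{sm}$ and $Z_{-1/2}\ge2^{-m/2}$.
\end{proof}

The next lemma is a standard extension of the two-constants theorem. Its
constant does not depend on the degree of the polynomial, and this is what makes
our bounds independent of $n$.

\begin{lemma}\label{lem:two}
Let $\Omega\subset\C^N$ be bounded, open and convex, and let $w\in\Omega$. Let
$\Gamma\subset\Omega\cap\mathbb R^N$ have nonempty interior in $\mathbb R^N$.
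There is $c>0$ such that every polynomial $f$ with $|f|\le1$ on $\Omega$
satisfies $|f(w)|\le(\sup_\Gamma|f|)^c$.
\end{lemma}

\begin{proof}
Suppose that $|f|\le1$ on a bounded convex plane domain and that
$|f|\le\delta\le1$ on a closed segment inside it. By the two-constants theorem
\cite[Section~4.3]{R95}, $|f|\le\delta^{c'}$ on any given compact subset of the
domain. Here $c'>0$ is the minimum over that subset of the harmonic measure of
the segment. In $N$ variables, take a small polydisc in $\Omega$ whose real points
lie in $\Gamma$, with a real center. Applying the one-variable statement to each
coordinate in turn bounds $f$ on the polydisc of half the radius. Apply it once
more on the complex line through the center and $w$.
\end{proof}

\subsection{A no-cloning inequality}

Let $\Delta_u(\rho)=u\rho+(1-u)\Tr\{\rho\}\pi$ be the depolarizing channel on
$A$. Fix $0<\theta<1$ and consider the auxiliary channel
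$\mathcal K=\cN_{1/2}\circ\Delta_\theta$, with output $B=A\oplus\C e$ and
environment $E=\C^{d^2}\oplus A$. Let $V_1:A\to A\otimes\C^{d^2}$ be the dilation
of $\Delta_\theta$ by Weyl operators, and let $V_0x=e\otimes x$. Then
\[
V=(V_0+V_1)/\sqrt2:A\to B\otimes E
\]
is an isometry that dilates $\mathcal K$. Its $d^2+d$ Kraus operators $K_i$ are
nonzero multiples of the Weyl operators and of the operators $\ket e\bra j$. They
form a basis of the linear maps from $A$ to $B$. For $0<\gamma<1$, put
\[
P=VV^\dagger,\qquad G=P+\gamma(I-P).
\]
As in \cite{KBKBW26}, no-cloning enters through two-output extensions of the
channel. Here we use an entire neighborhood of such extensions.

\begin{lemma}\label{lem:clone}
There is $t>0$, depending only on $d,\theta,\gamma$, with the following property.
For all $n$, all systems $X,E_0$ and all
$\Xi\in X\otimes(B\otimes E)^{\otimes n}\otimes E_0$, the vector
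$\Psi=G^{\otimes n}\Xi$ satisfies
\[
Z_t(B^n,E^nE_0)_\Psi\le\|\Xi\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extensions as operators.} Let $B_1,B_2$ be copies of $B$. Since the
$K_i$ form a basis, every linear map $W:A\to B_1\otimes B_2$ determines unique maps
$U_1[W],U_2[W]:E\to B$ such that
\[
W=\hat U_1[W]V=\hat U_2[W]V,\qquad
\hat U_1=I\otimes U_1,\quad\hat U_2=\mathrm{Swap}\,(I\otimes U_2).
\]
Both assignments $W\mapsto U_j[W]$ are linear bijections. To a superoperator
$\mathcal C=\sum_kW_k(\cdot)W_k'^\dagger$ we associate the operator
\[
O(\mathcal C)=\sum_k\hat U_2[W'_k]^\dagger\,\hat U_1[W_k]\quad\text{on }B\otimes E .
\]
Each summand is sesquilinear in $(W_k,W_k')$, so $O$ is well defined and linear.
It is bijective, because $U_1=\ket b\bra i$ and $U_2=\ket{b'}\bra{i'}$ produce the
matrix unit $\ket{b,i'}\bra{b',i}$.

Put $\Theta_j=\sum_kU_j[W_k']^\dagger U_j[W_k]$. The marginal of $\mathcal C$ on
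$B_j$ is $\Tr_E\{(I\otimes\Theta_j)V(\cdot)V^\dagger\}$, and
\[
O(\mathcal C)V=(I\otimes\Theta_2)V,\qquad
V^\dagger O(\mathcal C)=V^\dagger(I\otimes\Theta_1).
\]
By linear independence of the $K_i$, three conditions are therefore equivalent:
both marginals of $\mathcal C$ equal $\mathcal K$; $\Theta_1=\Theta_2=I$; and
$O(\mathcal C)=P+Y$ for an operator $Y$ on $\ker P$. Call such a $\mathcal C$ an
extension.

If an extension is completely positive, we can take $W_k'=W_k$. The maps
$\sum_kU_j[W_k]\otimes\ket k$ from $E$ to $B\otimes E_1$ are then isometries,
where $E_1$ holds the index $k$. Thus $O(\mathcal C)=J_2^\dagger J_1$, where
$J_j:BE\to B_1B_2E_1$ is an isometry that relabels $B$ as $B_j$ and otherwise acts
only on $E$. It follows that $\|Y\|\le1$. By Lemma~\ref{lem:nu}(a), every
$\zeta\in X\otimes(B\otimes E)^{\otimes n}\otimes E_0$ satisfies
\begin{equation}\label{eq:ext}
|\bra\zeta(P+Y)^{\otimes n}\ket\zeta|\le\nu_{B^n}(\zeta)^2 .
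\end{equation}

\emph{Step 2: a real neighborhood.} The extension
\[
\mathcal C_0(\rho)=\tfrac\theta2\big(\rho\otimes\ket e\bra e+\ket e\bra e\otimes\rho\big)
+(1-\theta)\Tr\{\rho\}\,\cN_{1/2}(\pi)^{\otimes2}
\]
has a positive definite Choi matrix. The Choi matrices of superoperators with
both marginals zero form a space closed under adjoints, which therefore has a
Hermitian basis. Under $O$ this basis becomes a basis $Y_1,\dots,Y_N$ of the
operators on $\ker P$. Write $O(\mathcal C_0)=P+Y_0$ and
$Y(z)=Y_0+\sum_iz_iY_i$. For all small real $z$, the operator $P+Y(z)$ comes from
a completely positive extension.

We claim that $\|Y_0\|<1$. Suppose that $\|Y_0w\|=\|w\|$ with $w\in\ker P$. For
small $\delta>0$ we have $\|(Y_0\pm\delta Y_i)w\|\le\|w\|$, so the parallelogram
law gives $Y_iw=0$ for all $i$. Hence $w=0$, which proves the claim. The set
$\Omega=\{z\in\C^N:\|Y(z)\|<1\}$ thus contains a real neighborhood $\Gamma$ of
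zero on which \eqref{eq:ext} holds. It also contains the point at which
$P+Y(z)=G^2$. Lemma~\ref{lem:two} now gives $t>0$ such that, for all $n$ and all
$\|\zeta\|\le1$,
\begin{equation}\label{eq:G}
\bra\zeta(G^2)^{\otimes n}\ket\zeta\le\nu_{B^n}(\zeta)^{4t}.
\end{equation}

\emph{Step 3: spectral projections.} Let $\|\Xi\|=1$, and let
$\zeta=\Psi_{\ell_1,\ell_2}$ as in \eqref{eq:Z}. The marginal of $\zeta$ on
$E^nE_0$ has rank at most $1/\ell_1$, and hence so does its marginal on $XB^n$.
Also $\rho_{B^n}(\zeta)\le\ell_2I$. The Cauchy--Schwarz inequality gives
$\nu_{B^n}(\zeta)^2\le\ell_2/\ell_1$. By \eqref{eq:G},
\[
\|\zeta\|^2=\langle\Xi,G^{\otimes n}\zeta\rangle\le\|G^{\otimes n}\zeta\|
\le(\ell_2/\ell_1)^t .
\]
Each term in the sum \eqref{eq:Z} for $Z_t$ is therefore at most one. The same is
true for $\Psi^{\otimes m}$, for which the number of nonzero terms is polynomial
in $m$. Since $Z_t$ is multiplicative, taking $m$-th roots and letting
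$m\to\infty$ proves the lemma.
\end{proof}

\subsection{Two trace inequalities}

Let $B_0$ and $E_0$ be arbitrary systems. For $x\in A\otimes B_0\otimes E_0$,
$1<\beta\le2$ and $0\le u\le1$, define
\begin{equation}
Q_{\beta,u}(x)=d^{\beta-1}\Tr\big\{[(\Delta_u\otimes\mathrm{id})(\rho_{AB_0}(x))]^\beta\big\}.
\end{equation}
Up to a constant, this is the $2\beta$-th power of the Schatten $2\beta$-norm of a
matrix that depends linearly on $x$, so it is convex in $x$. Note that
$Q_{\beta,0}(x)=\Tr\rho_{B_0}(x)^\beta$. Depolarizing channels are mixtures of
unitaries, so $Q_{\beta,0}\le Q_{\beta,u}\le Q_{\beta,1}$. For an operator $\rho$
on $AB_0$ we write $\bar\rho=\pi\otimes\Tr_A\rho$.

Part (a) below uses a comparison of second derivatives in the manner of Gao and
Rouz\'e \cite{GR22}. Part (b) is a one-step version of the noncommutative
Khintchine inequality \cite{LP86}. It matters that the constants do not depend
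on $\beta$.

\begin{lemma}\label{lem:trace}
Let $1<\beta<2$, $0<\theta<1$ and $\kappa=\theta+(1-\theta)\ln(1-\theta)$.
\begin{enumerate}
\item[(a)] $Q_{\beta,\theta}\ge\kappa Q_{\beta,1}+(1-\kappa)Q_{\beta,0}$.
\item[(b)] Adjoin a qubit $L$ to $B_0$ and a qubit $L'$ to $E_0$. For all
$x,y\in A\otimes B_0\otimes E_0$,
\[
\tfrac12\sum_\pm Q_{\beta,\theta}(x\pm y)\le
Q_{\beta,\theta}\big(x\ket{00}_{LL'}+3y(\ket{10}+\ket{01})_{LL'}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is a statement about $\rho=\rho_{AB_0}(x)$, and by continuity we may
take $\rho>0$. Put $H=\rho-\bar\rho$, $\rho_u=\bar\rho+uH$ and
$\varphi(u)=\Tr\rho_u^\beta$. Then $\varphi'(0)=\beta\Tr\{\bar\rho^{\beta-1}H\}=0$.
The integral representation of the power $\beta-1$ gives, for some $c_\beta>0$,
\[
\varphi''(u)=c_\beta\int_0^\infty
y^{\beta-1}\Tr\{H(\rho_u+y)^{-1}H(\rho_u+y)^{-1}\}\,dy .
\]
For fixed $H$, the right side is nonincreasing in the operator $\rho_u$ and
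homogeneous of degree $\beta-2\in(-1,0)$. The operator $\rho_u/(1-u)$ increases
with $u$. Hence $(1-u)^{2-\beta}\varphi''(u)$ is nonincreasing, and so is
$(1-u)\varphi''(u)$. The function $(\theta-u)_+/(1-u)$ is also nonincreasing, and
its integral over $[0,1]$ is $\kappa$. Chebyshev's integral inequality gives
\[
\varphi(\theta)-\varphi(0)
=\int_0^1\frac{(\theta-u)_+}{1-u}\,(1-u)\varphi''(u)\,du
\ge\kappa\,[\varphi(1)-\varphi(0)].
\]

(b) Let $r=2\beta$. After dilating $\Delta_\theta$, the claim becomes the matrix
inequality
\begin{equation}\label{eq:khin}
\tfrac12\sum_\pm\|X\pm Y\|_r^r\le
\left\|\begin{pmatrix}X&3Y\\3Y&0\end{pmatrix}\right\|_r^r .
\end{equation}
Put $m_1=\Tr\{(XX^\dagger+YY^\dagger)^{\beta-1}YY^\dagger\}$, and define $m_2$ in
the same way from $X^\dagger,Y^\dagger$. Taking adjoints if necessary, assume
$m_1\ge m_2$. Let
$H_X=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$, define
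$H_Y$ likewise, and put $\psi(u)=\|X+uY\|_r^r=\frac12\Tr|H_X+uH_Y|^r$. The
divided difference of the derivative of $|\cdot|^r$ at two points $a,b$ is at
most $r(r-1)(|a|^{r-2}+|b|^{r-2})$. Therefore
\[
\psi''(u)\le r(r-1)\Tr\{|H_X+uH_Y|^{r-2}H_Y^2\}.
\]
The power $\beta-1$ is operator concave and operator monotone. For $|u|\le1$ it
follows that
\[
\tfrac12[\psi''(u)+\psi''(-u)]\le r(r-1)\Tr\{(H_X^2+H_Y^2)^{\beta-1}H_Y^2\}
=r(r-1)(m_1+m_2)\le12\beta m_1 .
\]
By Taylor's formula, the left side of \eqref{eq:khin} is at most
$\|X\|_r^r+6\beta m_1$. Keeping only the first block row, the right side is at
least $\Tr(XX^\dagger+9YY^\dagger)^\beta$. By convexity this is at least
$\Tr(XX^\dagger+YY^\dagger)^\beta+8\beta m_1\ge\|X\|_r^r+8\beta m_1$.
\end{proof}

\subsection{Application to the quantum erasure channel}

A \emph{family} is a collection $\xi=(\xi_T)_{T\subseteq[n]}$ of vectors in
$R\otimes A^{\otimes n}$, where $R$ may have any dimension. Given $0<q<1$, it has
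a biased Fourier expansion and an associated polynomial,
\begin{equation}
\xi_T=\sum_{S\subseteq[n]}\hat\xi_S\prod_{j\in S}\frac{1_T(j)-q}{\sqrt{q(1-q)}},
\qquad h_\xi(z)=\sum_Sz^{|S|}\|\hat\xi_S\|^2 .
\end{equation}
Thus $h_\xi(0)=\|\E_q\xi_T\|^2$ and $h_\xi(1)=\E_q\|\xi_T\|^2$. Moreover
$|h_\xi(z)|\le h_\xi(1)$ for $|z|\le1$.

\begin{proposition}\label{prop:main}
Let $\mathcal I\subset(0,1/2)$ be compact and let $a>1$. There is $s_0>0$,
depending only on $d,\mathcal I,a$, such that for all $n$, all $q\in\mathcal I$,
all families $\xi$ and all $0<s\le s_0$,
\begin{equation}\label{eq:main}
\E_q\big[d^{s(2|T|-n)}Z_s(A_{T^c},A_T)_{\xi_T}\big]\le h_\xi(a).
\end{equation}
\end{proposition}

\begin{proof}
Put $\mu=2q(1-2q)$. Choose $\theta$ so close to one that $\kappa>2\max\mathcal I$.
Then choose $\lambda>0$, $0<\epsilon\le\lambda$ and $0<\gamma<1$, in this order,
so that for all $q\in\mathcal I$,
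\begin{equation}\label{eq:par}
\lambda\le\frac{\mu}{8d},\qquad 2q(1+\epsilon/\lambda)\le\kappa,\qquad
q^2+9\lambda^2\le\gamma^2q(1-q).
\end{equation}
The last choice is possible because $9\lambda^2<q(1-2q)$. Take $t$ from
Lemma~\ref{lem:clone} and set $\beta=1+t/(1+t)$.

\emph{Step 1: spectral projections.} Normalize $h_\xi(1)=1$ and fix
$\ell_1,\ell_2>0$. Let $\Pi_T$ project onto the $\ell_1$-eigenspace of
$d^{|T|}\rho_{A_T}(\xi_T)$. Let $\Pi_T'$ project onto the $\ell_2$-eigenspace of
$d^{|T^c|}\rho_{A_{T^c}}(\xi_T)$. Either may be zero. The family
$\zeta_T=\Pi_T\Pi'_T\xi_T$ satisfies
\begin{equation}\label{eq:zeta}
h_\zeta(1)\le1,\qquad\E_q\,d^{-|T|}\Tr\Pi_T\le\frac1{\ell_1},\qquad
\E_q\,d^{|T^c|}\Tr\rho_{A_{T^c}}(\zeta_T)^2\le\ell_2 .
\end{equation}
We will bound $h_\zeta(-z)$ for
\begin{equation}\label{eq:seg}
\frac q{1-q}-\epsilon\le z\le\frac q{1-q}.
\end{equation}

\emph{Step 2: one position.} Take any $x(0),x(1)\in A\otimes B_0\otimes E_0$. Put
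$v=x(1)-x(0)$, $x(u)=x(0)+uv$ for real $u$, and
\[
x^\sharp=x(0)\ket{00}_{LL'}+3\lambda v(\ket{10}+\ket{01})_{LL'} .
\]
We claim that
\begin{align}
qQ_{\beta,1}\big(x(q-z(1-q))\big)+(1-q)Q_{\beta,0}\big(x(q+zq)\big)
&\le\tfrac12Q_{\beta,\theta}(x^\sharp)+\tfrac12Q_{\beta,0}(x(2q)),\label{eq:I}\\
\tfrac12Q_{2,\theta}(x^\sharp)+\tfrac12Q_{2,0}(x(2q))
&\le(1-q)Q_{2,1}(x(0))+qQ_{2,0}(x(1)).\label{eq:II}
\end{align}
In \eqref{eq:I}, $L$ is adjoined to $B_0$ and $L'$ to $E_0$. In \eqref{eq:II},
\emph{both} qubits are adjoined to $E_0$.

To prove \eqref{eq:I}, let $u_1=q-z(1-q)\in[0,\epsilon]$ and
$q_\pm=\frac q2(1\pm u_1/\lambda)$. By \eqref{eq:par}, $0\le q_\pm\le\kappa/4$.
Lemma~\ref{lem:trace} and $Q_{\beta,1}\ge Q_{\beta,0}$ show that the right side of
\eqref{eq:I} is at least
\[
\sum_\pm q_\pm Q_{\beta,1}(x(\pm\lambda))
+\sum_\pm(\tfrac14-q_\pm)Q_{\beta,0}(x(\pm\lambda))+\tfrac12Q_{\beta,0}(x(2q)).
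\]
The terms with $Q_{\beta,1}$ have total weight $q$ and mean argument $u_1$. The
others have total weight $1-q$ and mean argument $(q-qu_1)/(1-q)=q+zq$. Convexity
now gives \eqref{eq:I}.

To prove \eqref{eq:II}, let $\tau_0,\tau_1,\tau_v$ be the marginals of
$x(0),x(1),v$ on $AB_0$, and put $\tau=(1-2q)\tau_0+2q\tau_1$. The marginal of
$x^\sharp$ is $\tau_0+18\lambda^2\tau_v$, and that of $x(2q)$ is
$\tau-\mu\tau_v\ge0$. Since $\bar\tau$ is the average of the $d^2$ Weyl conjugates
of $\tau$, both $\tau_0$ and $\tau_v$ are at most $\tau/\mu\le d^2\bar\tau/\mu$.
Using $18\lambda^2\le1$ and \eqref{eq:par}, we get
\[
\Tr(\tau_0+18\lambda^2\tau_v)^2-\Tr\tau_0^2
\le\frac{54\lambda^2d^2}\mu\Tr\{\bar\tau\tau_v\}
\le\mu\Tr\{\bar\tau\bar\tau_v\}
\le\Tr\bar\tau^2-\Tr(\bar\tau-\mu\bar\tau_v)^2 .
\]
As $Q_{2,\theta}\le Q_{2,1}$, the left side of \eqref{eq:II} is at most
$\frac d2(\Tr\tau_0^2+\Tr\bar\tau^2)$. By convexity,
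$\Tr\bar\tau^2\le(1-2q)\Tr\tau_0^2+2q\Tr\bar\tau_1^2$. This proves \eqref{eq:II}.

\emph{Step 3: all positions.} Let $\tilde A$ be the space of pairs
$x=(x(0),x(1))$ of vectors in $A$, with squared norm
\[
(1-q)\|x(0)\|^2+q\|x(1)\|^2=\|x(q)\|^2+q(1-q)\|v\|^2 .
\]
The family $\zeta$ is a vector in $R\otimes\tilde A^{\otimes n}$ of squared norm
$h_\zeta(1)$, where the argument at position $j$ is $1_T(j)$. For
$U\subseteq[n]$, apply to $\zeta$ the map $x\mapsto V_1x^\sharp$ at the positions
in $U$, and the map $x\mapsto V_0x(2q)\ket{00}$ at the others. Call the result
$\Psi^U\in R\otimes(BELL')^{\otimes n}$. Also, let $y_T$ be obtained from $\zeta$
by evaluating position $j$ at $q-z(1_T(j)-q)$ for each $j$. Then
$\hat y_S=(-z)^{|S|}\hat\zeta_S$, so
\begin{equation}\label{eq:hy}
h_\zeta(-z)=\E_q\langle\zeta_T,y_T\rangle .
\end{equation}

Each side of \eqref{eq:I} and \eqref{eq:II} is a positive combination of two
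terms. In each term a linear map acts on $\tilde A$, part of its output is
discarded along with $E_0$, and the trace of a power of the remaining marginal
is taken. We may therefore apply these inequalities to one position at a time.
For each choice of terms at the other positions, their retained outputs form
$B_0$, while $R$ and their discarded outputs form $E_0$. After $n$ steps we obtain
\begin{align}
\E_q\,d^{(\beta-1)|T|}\Tr\rho_{A_T}(y_T)^\beta
&\le2^{-n}\sum_Ud^{(\beta-1)|U|}\Tr\rho_{L^nB^n}(\Psi^U)^\beta,\label{eq:In}\\
2^{-n}\sum_Ud^{|U|}\Tr\rho_{B^n}(\Psi^U)^2
&\le\E_q\,d^{|T^c|}\Tr\rho_{A_{T^c}}(\zeta_T)^2\le\ell_2.\label{eq:IIn}
\end{align}

\emph{Step 4: removing the qubits $L^n$.} Put $\Psi=2^{-n/2}\sum_U\Psi^U$. Since
$x(0)=x(q)-qv$ and $x(2q)=x(q)+qv$, we have $\Psi=J^{\otimes n}\zeta$, where
\[
Jx=Vx(q)\ket{00}+\tfrac1{\sqrt2}\big[q(V_0-V_1)v\ket{00}
+3\lambda V_1v(\ket{10}+\ket{01})\big].
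\]
The second summand has squared norm $(q^2+9\lambda^2)\|v\|^2$. It is orthogonal to
the subspace $\operatorname{ran}V\otimes\ket{00}$, on which the self-adjoint
operator $G^{-1}$ is the identity. Since $\|G^{-1}\|=1/\gamma$, \eqref{eq:par}
shows that $G^{-1}J$ is a contraction. Hence $\Psi=G^{\otimes n}\Xi$ with
$\|\Xi\|\le1$.

Apply Lemma~\ref{lem:clone} with $X=L^n$ and $E_0=L'^nR$, and write $E'=E^nE_0$.
Different vectors $\Psi^U$ have orthogonal supports on $B^n$, and also on $E^n$.
Thus
\begin{equation}\label{eq:III}
2^{-n}\sum_UZ_t(B^n,E')_{\Psi^U}=Z_t(B^n,E')_\Psi\le1 .
\end{equation}
The marginals of $\Psi^U$ satisfy
$\Tr\rho_{L^nB^n}^\beta=\bra{\Psi^U}\rho_{E'}^{\beta-1}\ket{\Psi^U}$. On the
support of $\rho_{B^n}$ we have a factorization into commuting operators,
\[
(d^{|U|}\rho_{E'})^{\beta-1}
=\big(\rho_{B^n}^{-t}\otimes\rho_{E'}^t\big)^{\frac1{1+t}}
\big(d^{|U|}\rho_{B^n}\big)^{\frac t{1+t}} .
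\]
By the scalar H\"older inequality, \eqref{eq:III} and \eqref{eq:IIn}, the right
side of \eqref{eq:In} is therefore at most $\ell_2^{\beta-1}$. Now use
\eqref{eq:hy}, $\zeta_T=\Pi_T\zeta_T$, \eqref{eq:zeta} and H\"older's inequality
for traces:
\begin{align*}
|h_\zeta(-z)|^2&\le\E_q\Tr\{\Pi_T\,\rho_{A_T}(y_T)\}\\
&\le\big(\E_q\,d^{-|T|}\Tr\Pi_T\big)^{1-\frac1\beta}
\big(\E_q\,d^{(\beta-1)|T|}\Tr\rho_{A_T}(y_T)^\beta\big)^{\frac1\beta}
\le(\ell_2/\ell_1)^{1-\frac1\beta}.
\end{align*}

\emph{Step 5: analytic continuation.} The last bound holds on the segment
\eqref{eq:seg}, and $|h_\zeta|\le1$ on the unit disc. Lemma~\ref{lem:two} gives
$h_\zeta(1/a)\le(\ell_2/\ell_1)^{2s_0}$ with $s_0>0$. A single $s_0$ works for all
$q\in\mathcal I$, because $\mathcal I$ splits into finitely many pieces on each of
which the segments share a subsegment. By Cauchy--Schwarz and $h_\xi(a)\ge1$,
\[
h_\zeta(1)=\E_q\langle\xi_T,\zeta_T\rangle
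=\sum_S\langle\hat\xi_S,\hat\zeta_S\rangle
\le\sqrt{h_\xi(a)\,h_\zeta(1/a)}\le h_\xi(a)(\ell_2/\ell_1)^{s_0}.
\]
At $s=s_0$, the left side of \eqref{eq:main} is the sum of
$h_\zeta(1)(\ell_1/\ell_2)^{s_0}$ over all pairs $(\ell_1,\ell_2)$. Each term is at
most $h_\xi(a)$. Apply this to the family
$\xi_{T_1}\otimes\dots\otimes\xi_{T_m}$ on $mn$ positions. Both sides of
\eqref{eq:main} are raised to the power $m$, while the number of nonzero terms is
polynomial in $m$. Letting $m\to\infty$ proves \eqref{eq:main} at $s=s_0$. The
left side is convex in $s$ and equals $h_\xi(1)\le h_\xi(a)$ at $s=0$, so smaller
$s$ follow.
\end{proof}

\section{Exact strong converse exponent near capacity}\label{sec:main}

We first fix the number of erasures, following Wilde's averaged Singleton bound
\cite{W26}. That bound forces $\bar F_k$ to be small once $\log_dM$ exceeds $n-2k$
by a margin of order $\log^2n$. In the next theorem a large constant margin
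suffices, and the decay is exponential in the margin.

\begin{theorem}\label{thm:layer}
Fix $d\ge2$. For every $q_0\in(0,1/2)$ there is $s(q_0)\in(0,1)$ such that every
$(n,M)$ code and every integer $0\le k\le q_0n$ satisfy
\[
\bar F_k\le2\left(\frac{d^{n-2k}}M\right)^{s(q_0)} .
\]
One can take $s(q_0)=1-O(1/\log(1/q_0))$ as $q_0\to0$.
\end{theorem}

\begin{proof}
With reference system $R$, define the norms
$\|x\|_T=d^{n/2-|T|}\nu_{A_{T^c}}(x)$. By Lemma~\ref{lem:nu}(b), they are
nonincreasing in $T$.

\emph{Step 1: an interpolation inequality.} Choose $q'\in(q_0,1/2)$ and put
$\varrho(q)=\frac{q(1-q')}{q'(1-q)}$. Choose $1<a\le1/\varrho(q_0)$, and let $s_0$
come from Proposition~\ref{prop:main} with $\mathcal I=\{q'\}$. Set
\[
\delta=\frac{\log a}{\log(1/\varrho(q_0))}\in(0,1],\qquad
s=s(q_0)=\frac{s_0}{s_0+\delta}.
\]
For $q_0\le1/7$ we take $q'=1/4$ and $a=2$, which gives the stated behavior as
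$q_0\to0$. We claim that for $0<q\le q_0$, every family satisfies
\begin{equation}\label{eq:interp}
\|\E_q\xi_T\|^2\le\big(\E_q\|\xi_T\|^2\big)^{1-s}\big(\E_q\|\xi_T\|_T^2\big)^s .
\end{equation}

Draw $T'$ from $w_{q'}$ and keep each of its elements independently with
probability $q/q'$. The resulting set $T\subseteq T'$ has law $w_q$. Put
$\xi'_{T'}=\E[\xi_T\mid T']$ and $\varrho=\varrho(q)$. We have
\[
\E\left[\frac{1_T(j)-q}{\sqrt{q(1-q)}}\,\middle|\,T'\right]
=\sqrt\varrho\;\frac{1_{T'}(j)-q'}{\sqrt{q'(1-q')}} .
\]
Hence $h_{\xi'}(z)=h_\xi(\varrho z)$, where $h_{\xi'}$ is formed with bias $q'$.
Convexity and monotonicity of the norms give
$\E_{q'}\|\xi'_{T'}\|_{T'}^2\le\E_q\|\xi_T\|_T^2$. By Lemma~\ref{lem:nu}(c),
H\"older's inequality and Proposition~\ref{prop:main}, applied to $\xi'$,
\[
h_\xi(\varrho)^{1+s_0}\le h_\xi(a\varrho)\,\big(\E_q\|\xi_T\|_T^2\big)^{s_0}.
\]
Since $a\varrho\le\varrho^{1-\delta}$, H\"older's inequality also gives
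$h_\xi(a\varrho)\le h_\xi(\varrho)^{1-\delta}h_\xi(1)^\delta$. Combining the two
bounds and using $h_\xi(0)\le h_\xi(\varrho)$ proves \eqref{eq:interp}.

\emph{Step 2: vectors from the decoder.} Let $W_T:A_{T^c}\to\hat BE_1$ be an
isometry dilating $D_T$. Put $\chi_T=\bra\Phi W_T\ket\phi\in E_1\otimes A_T$ and
$x_T=W_T^\dagger(\Phi\otimes\chi_T)$. Then $\|\chi_T\|^2=F_T$, and
\begin{equation}\label{eq:x}
\langle\phi,x_T\rangle=F_T,\qquad\|x_T\|^2\le F_T,\qquad
\nu_{A_{T^c}}(x_T)^2\le F_T/M .
\end{equation}
For the last bound, note that the matrix of $\sigma^{1/2}x_T$ across
$RA_{T^c}|A_T$ is the product of $\sigma^{1/2}W_T^\dagger(\ket\Phi\otimes I_{E_1})$
and the matrix of $\chi_T$. Their squared Hilbert--Schmidt norms are
$\bra\Phi I\otimes D_T(\sigma)\ket\Phi=1/M$ and $F_T$.

\emph{Step 3: choice of family.} If $k=0$, then
$\ket\phi\bra\phi\le d^nI_R\otimes\pi$ gives $\bar F_0\le\min\{1,d^n/M\}$, which
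suffices. Otherwise take $q=k/n$. For $|T|\ge k$, let $\xi_T$ be the average of
$x_{T_0}$ over the subsets $T_0\subseteq T$ of size $k$. For $|T|<k$, let
$\xi_T=0$. A binomial distribution with integer mean has that mean as its median
\cite{KB80}, so $\omega=\Pr\{|T|\ge k\}\ge1/2$. Given $|T|\ge k$, the set $T_0$ is
uniform among all sets of size $k$. By \eqref{eq:x}, convexity and monotonicity,
\[
\|\E_q\xi_T\|\ge\omega\bar F_k,\qquad\E_q\|\xi_T\|^2\le\omega\bar F_k,\qquad
\E_q\|\xi_T\|_T^2\le\omega\bar F_k\,d^{n-2k}/M .
\]
Substituting in \eqref{eq:interp} yields $\omega\bar F_k\le(d^{n-2k}/M)^s$.
\end{proof}

Averaging over the number of erasures gives our main result. Recall that
$k_M=(n-\log_dM)/2$ and that $K$ is binomial with parameters $(n,p)$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<p<1/2$. Put $s_*=s(2p(1-p))$, with $s(\cdot)$ as in
Theorem~\ref{thm:layer}, and $q_*=pd^{-s_*}/g(s_*)<p$.
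\begin{enumerate}
\item[(a)] For all $n,M$ and all $0\le s\le s_*$, we have
$F^*(n,M)\le M^{-s}g(s)^n$.
\item[(b)] For every $q_1\in(q_*,p)$ there is a constant $C$ such that, whenever
$k_M\ge q_1n$,
\[
\tfrac12\Pr\{K\le k_M\}\le F^*(n,M)\le\Pr\{K\le k_M\}+C\Pr\{K=\lfloor k_M\rfloor\}.
\]
\item[(c)] For every fixed $q\in(q_*,p)$, as $n\to\infty$,
\[
F^*\big(n,\lceil d^{(1-2q)n}\rceil\big)=\Theta\big(n^{-1/2}\,2^{-nD(q\|p)}\big),
\qquad D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
\item[(d)] For every fixed $\varepsilon\in(0,1)$, with $z_\varepsilon$ the
$\varepsilon$-quantile of the standard normal distribution,
\[
\log_dM^*(n,\varepsilon)=n(1-2p)+2\sqrt{np(1-p)}\,z_\varepsilon+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q_0=2p(1-p)\in(p,1/2)$ and $k_0=\lfloor q_0n\rfloor$. We may assume that
every $D_T$ is optimal for $\phi$. The receiver can discard systems, so $\bar F_k$
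is then nonincreasing in $k$. Theorem~\ref{thm:layer} and $\bar F_k\le1$ give
\begin{equation}\label{eq:all}
\bar F_k\le2d^{-2s(\min\{k,k_0\}-k_M)}\qquad(0\le k\le n,\ 0\le s\le s_*).
\end{equation}

(a) We have $\E\,d^{s(n-2K)}=g(s)^n$. Since $k_0\ge pn-1$, Jensen's inequality
gives $d^{s(n-2k_0)}\le d^2g(s)^n$. Hence \eqref{eq:all} implies
$F^*(n,M)\le2(1+d^2)M^{-s}g(s)^n$. Product codes show that
$F^*(n,M)^m\le F^*(mn,M^m)$, and letting $m\to\infty$ removes the prefactor.

(b) The lower bound follows from \eqref{eq:random}. For the upper bound, put
$j=\lfloor k_M\rfloor$. We must show that $\sum_{k>j}b_k\bar F_k\le Cb_j$. We may
assume that $n$ is large, since finitely many $n$ can be absorbed into $C$. Note
that
\[
\frac{b_{k+1}}{b_k}=\frac{(n-k)p}{(k+1)(1-p)},\qquad
\frac{(1-q_*)p}{q_*(1-p)}=d^{2s_*}.
\]
Because $q_1>q_*$ and $q_0>p$, there is $\eta<1$, independent of $n$ and $M$, such
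that $b_{k+1}/b_k\le\eta d^{2s_*}$ for $k\ge j$ and $b_{k+1}/b_k\le\eta$ for
$k\ge k_0$. If $j>k_0$, the sum is at most $b_j/(1-\eta)$. If $j\le k_0$, consider
the sequence $b_kd^{-2s_*(\min\{k,k_0\}-k_M)}$ for $k\ge j$. Its first term is at
most $d^2b_j$, and its successive ratios are at most $\eta$. By \eqref{eq:all}, the
sum is then at most $2d^2b_j/(1-\eta)$.

(c) Here $k_M=qn+O(1)$, so (b) applies for large $n$ with any $q_1\in(q_*,q)$. As
$q<p$, the weights $b_k$ decrease geometrically when $k$ decreases from $j$. Thus
$F^*=\Theta(b_j)$, and Stirling's formula gives the claim.

(d) Fix $q_1\in(q_*,p)$. If $k_M<q_1n$, then (a) with a small $s>0$ shows that
$F^*$ is exponentially small, uniformly in $M$. Suppose that $k_M\ge q_1n$. From
\eqref{eq:random} we get
$F^*\ge\Pr\{K\le k_M\}-\sum_{k\le k_M}b_kd^{2(k-k_M)}$. Since
$\max_kb_k=O(n^{-1/2})$, this and (b) give
\[
F^*(n,M)=\Pr\{K\le k_M\}+O(n^{-1/2}),
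\]
uniformly in $M$. By the Berry--Esseen theorem there is a constant $C'$ with the
following property for large $n$. The inequality $F^*\ge1-\varepsilon$ holds if
$k_M\ge np-\sqrt{np(1-p)}\,z_\varepsilon+C'$, and it fails if
$k_M\le np-\sqrt{np(1-p)}\,z_\varepsilon-C'$. Now use $\log_dM=n-2k_M$.
\end{proof}

\begin{remark}\label{rem:range}
The rates in (c) form a fraction $1-q_*/p$ of the interval from $(1-2p)\log d$ to
$\log d$. For fixed $d$ and $p\to0$ we have $s_*\to1$, so this fraction tends to
$1-d^{-2}$. No larger limit is possible. To see this, let
$q^\circ=pd^{-1}/g(1)$, so that $q^\circ/p\to d^{-2}$ as well. For $q<q^\circ$, the
term $k=\lfloor q^\circ n\rfloor$ of \eqref{eq:random} decays with exponent
$D(q^\circ\|p)+2(q^\circ-q)\log d$. This is the tangent at $q^\circ$ to the
strictly convex function $D(\cdot\|p)$, so it is smaller than $D(q\|p)$. Thus (c)
is false for $q<q^\circ$. The appendix shows that (a) is false at $s=1$.
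\end{remark}

We end with the additivity question of \cite{WW14}. The R\'enyi coherent
information of a channel is
\[
I_\alpha(\cN)=\max_\phi\min_{\sigma_B}D_\alpha\big(\cN(\phi)\,\|\,I_R\otimes\sigma_B\big),
\qquad D_\alpha(\rho\|\sigma)=\frac{\log\Tr\{\rho^\alpha\sigma^{1-\alpha}\}}{\alpha-1},
\]
where $\phi$ is a pure state of the input and a reference $R$. Define
$\tilde I_\alpha$ in the same way from the sandwiched divergence
$\tilde D_\alpha$ \cite{MDSFT13,WWY14}. For $1<\alpha\le2$, this divergence obeys
data processing, is at most $D_\alpha$, and equals $D_\alpha$ on commuting
arguments.

\begin{theorem}
Let $d\ge2$ and $0<p<1/2$. There is $\alpha_0>1$, depending only on $p$ and $d$,
such that for all $n$ and all $1<\alpha\le\alpha_0$,
\[
I_\alpha(\cN_p^{\otimes n})=\tilde I_\alpha(\cN_p^{\otimes n})
=\frac{n\alpha}{\alpha-1}\log g\Big(\frac{\alpha-1}\alpha\Big).
\]
\end{theorem}

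\begin{proof}
Put $s=(\alpha-1)/\alpha$ and $q=pd^{-s}/g(s)\in[q^\circ,p]$, so that
$w_p(T)=g(s)^nd^{s(2|T|-n)}w_q(T)$. Take $s_0$ from Proposition~\ref{prop:main}
with $\mathcal I=[q^\circ,p]$ and $a=2$, and let $\alpha_0=1+\min\{s_0,1\}$.

Given $\phi$, let $\rho$ be the output state and choose
$\sigma=\bigoplus_Tw_q(T)\rho_{A_{T^c}}(\phi)$. The constant family $\xi_T=\phi$
has $h_\xi\equiv1$, so
\[
\Tr\{\rho^\alpha\sigma^{1-\alpha}\}
=g(s)^{n\alpha}\,\E_q\big[d^{(\alpha-1)(2|T|-n)}Z_{\alpha-1}(A_{T^c},A_T)_\phi\big]
\le g(s)^{n\alpha}.
\]
This bounds $I_\alpha$, and hence $\tilde I_\alpha$, from above.

For the lower bound, let $\phi$ consist of $n$ maximally entangled pairs. Measure
$T$, and apply independent random Weyl operators to the surviving systems and
their complex conjugates to the matching references. This channel fixes $\rho$.
It sends any $I\otimes\sigma$ to $I\otimes\sigma'$, where
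$\sigma'=\bigoplus_Tu(T)\pi_{A_{T^c}}$ for a probability distribution $u$. The
operator $I\otimes\sigma'$ commutes with $\rho$, and
\[
\Tr\{\rho^\alpha\sigma'^{\,1-\alpha}\}
=g(s)^{n\alpha}\sum_Tw_q(T)^\alpha u(T)^{1-\alpha}\ge g(s)^{n\alpha}.
\]
(If some $u(T)$ vanishes, the divergence is infinite.) Data processing gives the
matching lower bound on $\tilde I_\alpha$.
\end{proof}

\section{Conclusion}

For $0<p<1/2$ and on an interval of rates above capacity, the best fidelity over
the erasure channel is, up to a constant factor, the probability that the number
$K$ of erasures satisfies $d^{n-2K}\ge M$. Haar-random codes attain this on
average, so the codes of \cite{WW14} are optimal there to within a constant
factor.

We have not determined the exponent at rates between $(1-2q_*)\log d$ and
$\log d$. For $p\ge1/2$, we have not determined it at any positive rate below
$\log d$. The appendix shows that a full answer must account for inputs that are
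not maximally entangled. It would also be useful to find the largest admissible
values of $s_*$ and $\alpha_0$. Our argument loses a constant factor in these
parameters at each use of Lemma~\ref{lem:two}.

\appendix

\section{The optimal fidelity at rates of at least $\log d$}

At high rates, pairwise overlaps of decoders determine the optimal fidelity
exactly. The overlap estimate used here is a version of those in
\cite{KBKBW26,W26}.

\begin{proposition}
Let $d\ge2$ and $0<p<1$, and let $\Lambda$ be the largest eigenvalue of
\[
H=\begin{pmatrix}(1-p)d&\sqrt{p(1-p)}\\\sqrt{p(1-p)}&p\end{pmatrix}.
\]
Then $F^*(n,M)\le\Lambda^n/M$, with equality for $M\ge d^n$. Moreover
$\Lambda>g(1)$.
\end{proposition}

\begin{proof}
Take the vectors $x_T$ of \eqref{eq:x}. Apply Lemma~\ref{lem:nu}(a) to the
disjoint systems $A_{T^c\cap T'}$ and $A_{T'^c}$, and then apply
Lemma~\ref{lem:nu}(b). This gives
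\[
|\langle x_{T'},x_T\rangle|\le d^{|T^c\cap T'^c|}\sqrt{F_TF_{T'}}/M .
\]
The vector $f$ with entries $f_T=\sqrt{w_p(T)F_T}$ has $\|f\|^2=F$. Therefore
\[
F^2\le\|\E_px_T\|^2\le\langle f,H^{\otimes n}f\rangle/M\le\Lambda^nF/M .
\]

For equality, start with $n=1$ and $M=d$. Use $\phi=\sum_ic_i\ket{ii}$ with a real
unit vector $c$. Let the receiver keep a surviving system and replace an erased
one by $\ket1$. Then
\[
dF=(1-p)\Big(\sum_ic_i\Big)^2+pc_1^2 .
\]
The vectors $\sqrt{1-p}\,(1,\dots,1)$ and $\sqrt p\,(1,0,\dots,0)$ have Gram
matrix $H$, so the maximum of this quadratic form is $\Lambda$. The uniform unit
vector gives the value $g(1)$ and is not an eigenvector of the form, so
$\Lambda>g(1)$. The $n$-th tensor power of an optimal code has fidelity
$\Lambda^n/d^n$. Embedding its reference and output into dimension $M\ge d^n$
multiplies the fidelity by $d^n/M$.
\end{proof}

\end{document}
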